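# Asymptotic Theory for Minibatch Stochastic Approximation with Slowly Mixing, Iterate-Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning agent generates the data from which she learns. Inference on her policy therefore rests on a central limit theorem (CLT) for stochastic approximation with iterate-dependent Markovian data. Li, Luo, Wang and Zhang proved such a theorem for geometrically ergodic environments and minibatches of size $B=o(T^{\delta/(1+\delta)})$, where $T$ is the horizon and $\delta$ is the learning-rate exponent. We replace geometric ergodicity by summable mixing, which cannot be dispensed with even when the agent has no influence on the data. For recursions without a residual term, we also remove the restriction on $B$: centered at the noiseless recursion, the iterate is asymptotically normal whenever $T/B\to\infty$. This leads to a necessary and sufficient condition on $B$ for the CLT centered at the true parameter. Finally, we show that under summable mixing the Lipschitz dependence of the kernel on the parameter cannot be relaxed to any Hölder exponent below one.

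**Keywords:** Stochastic Approximation, Controlled Markov Chain, Minibatch, Central Limit Theorem, Subgeometric Ergodicity, Instrumental Variable, Q-learning

## 1 Introduction

Consider a platform that learns an incentive scheme from its own operating data. It revises the scheme only occasionally, so many observations accumulate between revisions. Its environment may also have a long memory, because spells of high or low demand occasionally last far longer than average. Each revision changes the law of the later data. When can the platform attach a normal confidence interval to what it has learned?

Li, Luo, Wang and Zhang (2021), henceforth LLWZ, study this question for reinforcement learning with instrumental variables (IVs). Their main theorem is a CLT for projected stochastic approximation (SA) with minibatches of size $B$, learning rates $\alpha_0k^{-\delta}$ with $\delta\in(\frac12,1]$, and a transition kernel that depends on the current iterate. It requires geometric ergodicity, fourth moments, and $B=o(T^{\delta/(1+\delta)})$. Spells with polynomial tails are thus excluded, and the policy must be revised much more often than $\sqrt T$ times. This paper determines how far these requirements can be relaxed.

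### 1.1 Main Contributions

First, we prove the CLT under summable mixing, for every $\delta\in(0,1]$ (Theorem 1). For an environment made of episodes and a bounded update, the condition is that the episode length has finite variance. The approach through a square-integrable solution of the Poisson equation needs a third moment in this example.

Second, for recursions without a residual term, our Gaussian approximation holds for every minibatch size with $T/B\to\infty$. It yields the exact range of $B$ in which the iterate can be centered at the true parameter (Theorem 2). Let $\lambda$ be the slowest decay rate of the linearized mean dynamics. When $\delta=1$, the threshold is $T^{1-1/(2\lambda\alpha_0)}$, with an explicit logarithmic correction in the presence of Jordan blocks. Under the step-size condition of LLWZ this exponent exceeds $3/4$, compared with their $1/2$. When $\delta<1$, a constant multiple of $(\ln T)^{1/(1-\delta)}$ policy revisions is enough. Both conclusions apply to IV-Q-learning (Corollary 1).

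Third, we show that the two main hypotheses are sharp (Theorem 3). The CLT can fail for every episode-length distribution in our class that has infinite variance. With finite variance, it can fail if the kernel is only Hölder continuous in the parameter, for any exponent below one.

### 1.2 Related Works

Apart from LLWZ, the closest results are the CLTs for Markovian SA with $B=1$ of Benveniste, Métivier and Priouret (1990), Fort (2015) and Borkar et al. (2025). All rely on the Poisson equation. For controlled chains, Fort (2015, Assumption A3) requires its solution to have more than two moments, and she allows Hölder exponents above $1/2$. Borkar et al. use a drift condition stronger than geometric ergodicity. These works treat multiple roots or unprojected iterates, which we do not. The condition $\lambda\alpha_0>1/2$ used below is classical, and Lauand and Meyn (2024) study exponents $\delta\le1/2$. Recent papers obtain rates of normal approximation for geometrically mixing chains (Zhang and Xie, 2026; Cai, Qin and Zhang, 2026). We weaken the mixing condition and give no rate.

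A second literature concerns growing batches. L'Ecuyer and Yin (1998) and Pasupathy et al. (2018) study how to allocate a simulation budget across iterations. Liu, Chen and Shang (2023) prove a CLT for averaged minibatch gradient descent with exogenous $\phi$-mixing data and batches that grow more slowly than $k^{1/3}$. Suvorikova et al. (2026) identify a critical batch size at which the initial error shifts the Gaussian limit of averaged iterates. The same mechanism produces our threshold for the last iterate.

For a single Markov chain, summable mixing is known as ergodicity of degree two. Its role as the sharp condition for the CLT is classical (Cogburn, 1972; Chen, 1999; see also Doukhan, Massart and Rio, 1994). Our contribution is that Lipschitz feedback from the iterate to the kernel requires no additional mixing, at any batch size.

The proof borrows several ideas: freezing the parameter over blocks (Kushner and Yin, 2003; LLWZ), centering at the mean dynamics (Benveniste et al., 1990; Borkar et al., 2025), martingale approximation (Gordin, 1969), and maximal coupling (Griffeath, 1975; Goldstein, 1979).

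Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Learning from Iterate-Dependent Data

### 2.1 Problem Setup

Let $\Theta\subset\mathbb R^d$ be compact and convex, with Euclidean projection $\Pi_\Theta$. Let $\mathsf P_\theta$, $\theta\in\Theta$, be a measurable family of Markov kernels on a Polish space $\mathcal W$, with invariant distributions $\nu_\theta$. From a fixed $\theta_0\in\Theta$, the agent computes
$$
\theta_{k+1}=\Pi_\Theta\Big(\theta_k+\frac{\alpha_k}{B}\sum_{t=kB}^{(k+1)B-1}G(W_t,\theta_k)+M_k\Big),\tag{1}
$$
where $\alpha_k=\alpha_0k^{-\delta}$ for $k\ge1$, $\alpha_0>0$ and $\delta\in(0,1]$.

The data $W_t$ are adapted to a filtration $(\mathcal F_t)$, and the residual $M_k$ is $\mathcal F_{(k+1)B-1}$-measurable. The parameter in force in period $t$ is $\vartheta_t=\theta_{\lfloor t/B\rfloor}$, and
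$$
\mathbb P(W_{t+1}\in\cdot\mid\mathcal F_t)=\mathsf P_{\vartheta_t}(W_t,\cdot).
$$
The batch size $B$ may depend on the horizon $T$. The number of updates is $K=\lfloor T/B\rfloor$, and we assume throughout that $K\to\infty$ as $T\to\infty$.

Write $\bar G(\theta)=\int G(w,\theta)\,\nu_\theta(dw)$ and $\tau_k=\sum_{i<k}\alpha_i$. The *noiseless recursion* is
$$
x_0=\theta_0,\qquad x_{k+1}=\Pi_\Theta\big(x_k+\alpha_k\bar G(x_k)\big).
$$
Let $\Sigma(\theta)=\sum_{l\in\mathbb Z}\operatorname{Cov}[G(W_0,\theta),G(W_l,\theta)]$, computed for the stationary chain with kernel $\mathsf P_\theta$. We write $|\cdot|$ for the Euclidean norm, $\|\sigma\|_g=\int g\,d|\sigma|$ for a signed measure $\sigma$, and $\mathsf d_1$ for the Wasserstein distance of order one.

### 2.2 An Illustrative Example

Call an environment *episodic* if time, starting from $0$, is divided into episodes with i.i.d. lengths $\xi$, where $\mathbb E\xi<\infty$ and $\mathbb P(\xi=1)>0$. The first state of each episode is drawn from a fixed distribution, independently of the past. The state records the length of the current episode and the position within it. Its other components evolve within the episode in an arbitrary Markovian way that may depend on $\theta$.

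In the simplest case each episode carries an independent fair sign $s$, and $G(w,\theta)=s-\theta$. The Poisson equation is then solved by $s$ times the number of periods left in the episode. This solution is square integrable under the invariant law only if $\mathbb E\xi^3<\infty$, and geometric ergodicity requires an exponential moment of $\xi$. We will show that $\mathbb E\xi^2<\infty$ is enough, even when the policy affects the dynamics within episodes.

## 3 Theoretical Analysis

### 3.1 Key Assumptions

**Assumption 1.** There are a constant $L$ and measurable functions $1\le f\le V<\infty$, with $f$ a nondecreasing function of $V$, such that for all $w,\theta,\theta'$:

1. (Summable mixing) $\sum_{n\ge0}\|\mathsf P_\theta^n(w,\cdot)-\nu_\theta\|_f\le LV(w)$.
2. (Lipschitz kernel) $\|\mathsf P_\theta(w,\cdot)-\mathsf P_{\theta'}(w,\cdot)\|_V\le L|\theta-\theta'|V(w)$.
3. (Moments) $fV$ is uniformly integrable under the family consisting of all $\nu_\theta$ and the laws of $W_t$ for all $t$ and $T$.

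Suppose the kernel does not depend on $\theta$, $f=1$, and $W_0$ has a bounded density with respect to $\nu$. Then, up to a null set, Assumption 1 says only that $\sum_n\int\|\mathsf P^n(w,\cdot)-\nu\|_1\,\nu(dw)<\infty$, which is ergodicity of degree two. In an episodic environment, Assumption 1 holds with $f=1$ whenever $\mathbb E\xi^2<\infty$ and $\theta\mapsto\mathsf P_\theta(w,\cdot)$ is Lipschitz in total variation, uniformly in $w$ (Lemma 5).

LLWZ measure the Lipschitz property in a different norm. To include their theorem, we allow the following alternative.

**Assumption 1′.** There are $U\ge1$, $\rho\in(0,1)$ and $L$ such that
$$
\|\mathsf P^n_\theta(w,\cdot)-\nu_\theta\|_U\le L\rho^nU(w),\qquad
\|\mathsf P_\theta(w,\cdot)-\mathsf P_{\theta'}(w,\cdot)\|_U\le L|\theta-\theta'|U(w),
$$
and $\nu_\theta(U)\le L$, $\mathbb EU(W_t)\le L$, $\mathbb E|M_k|^2\le L\alpha_k^2$. In this case we set $f=V=U^{1/4}$.

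**Assumption 2.** $|G(w,\theta)|\le Lf(w)$ and $|G(w,\theta)-G(w,\theta')|\le LV(w)|\theta-\theta'|$.

**Assumption 3.** $\bar G$ has a root $\theta^*$ in the interior of $\Theta$ and is continuously differentiable near $\theta^*$. For some $\psi>0$,
$$
(\theta-\theta^*)^\intercal\bar G(\theta)\le-\psi|\theta-\theta^*|^2\quad\text{for all }\theta\in\Theta.
$$
Let $\Lambda^*=\nabla\bar G(\theta^*)$, and let $-\lambda$ be the largest real part of its eigenvalues, so that $\lambda\ge\psi$. If $\delta=1$, we require $\lambda\alpha_0>\frac12$.

**Assumption 4.** There are numbers $\varepsilon_k\to0$, independent of $T$, with $\sup_t\mathbb E[|M_k|V(W_t)]\le\varepsilon_k\alpha_k$. For some $\mu\in(0,\lambda)$,
$$
\sum_{k<K}e^{-\mu(\tau_K-\tau_k)}\,\mathbb E|M_k|=o\big(\sqrt{\alpha_K/B}\big).\tag{2}
$$

If $M_k=0$, Assumption 4 holds for every $B$.

### 3.2 Asymptotic Normality

**Theorem 1.** *Suppose that Assumption 1 or 1′ holds, together with Assumptions 2–4. Then*
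$$
(BK^\delta)^{1/2}(\theta_K-x_K)\rightsquigarrow\mathcal N(0,\Gamma^*),\qquad
\Gamma^*=\alpha_0\int_0^\infty e^{2\kappa u}e^{u\Lambda^*}\Sigma(\theta^*)e^{u\Lambda^{*\intercal}}du,
$$
*where $\kappa=1/(2\alpha_0)$ if $\delta=1$ and $\kappa=0$ otherwise. The convergence also holds in $\mathsf d_1$.*

Since $BK^\delta\sim B^{1-\delta}T^\delta$, the normalization and the covariance are those of LLWZ.

To see the idea, let $\eta=\alpha_k/B$ be the weight of one observation. We group whole minibatches into blocks of at least $A\eta^{-1/2}$ observations, with $A$ a large constant. We then couple the sum over each block, in $L^1$, with a sum from the stationary chain at the frozen parameter. The coupling has two costs.

- The nonstationary start costs $O(1)$ per block, which amounts to $O(1/A)$ after normalization.
- The motion of the parameter within a block costs $O(A^2)$ per block by a crude bound. Near the root, the parameter moves at a vanishing fraction of its maximal speed, and uniform integrability improves this cost to $o(1)$.

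Neither estimate needs $V^2$ to be integrable.

**Remark 1.** Theorem 1 contains Theorem 1 of LLWZ. We take $\Theta$ to be convex, and we read their Assumption 1(iv) as their supplement uses it, namely as a moment bound along the algorithm. Their assumptions then give Assumptions 1′, 2 and 3 with $U(w)=1+|w|^4$. Their second-moment bound on $M_k$ gives the first part of Assumption 4 by Cauchy–Schwarz.

They also assume $\mathbb E|M_k|\le C\alpha_k^2$, and $\psi\alpha_0>2$ when $\delta=1$. For $\mu$ close to $\lambda$, the left side of (2) is then $O(\alpha_K)$, and so is $|x_K-\theta^*|$ by (A.2) below. Their condition on $B$ is exactly $\alpha_K=o(\sqrt{\alpha_K/B})$.

**Remark 2.** A condition such as (2) is needed. In a scalar linear model, the residual $M_k=\alpha_k^2$ shifts the iterate by an amount of order $\alpha_K$. The larger range of $B$ therefore concerns recursions whose residual is absent or smaller than this. IV-Q-learning is such a recursion.

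### 3.3 Admissible Minibatch Sizes

Let $m_*$ be the size of the largest Jordan block of $\Lambda^*$ among the eigenvalues with real part $-\lambda$.

**Theorem 2.** *Suppose that the assumptions of Theorem 1 hold for every $\theta_0\in\Theta$, that $\delta\in(\frac12,1]$, and that $|\bar G(\theta)-\Lambda^*(\theta-\theta^*)|\le L|\theta-\theta^*|^2$ on $\Theta$. Consider the condition*
$$
\begin{cases}
B=o\Big(T^{1-\frac1{2\lambda\alpha_0}}(\ln T)^{-\frac{m_*-1}{\lambda\alpha_0}}\Big),&\delta=1,\\[2mm]
\dfrac{2\lambda\alpha_0}{1-\delta}K^{1-\delta}-\ln T-(2m_*-3)\ln\ln T\to\infty,&\delta<1.
\end{cases}\tag{3}
$$

*(a) If (3) holds, then $(B^{1-\delta}T^\delta)^{1/2}(\theta_K-\theta^*)\rightsquigarrow\mathcal N(0,\Gamma^*)$ for every $\theta_0\in\Theta$.*

*(b) If (3) fails and $I+\alpha_k\Lambda^*$ is invertible for every $k$, then this convergence fails for some $\theta_0$ in every neighborhood of $\theta^*$.*

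The invertibility condition excludes only countably many values of $\alpha_0$.

### 3.4 Sharpness of the Assumptions

**Theorem 3.** *Let $\Theta=[-1,1]$, $\delta=\alpha_0=1$ and $M_k=0$.*

*(a) In the sign example of Section 2.2, Assumptions 1–4 hold if $\mathbb E\xi^2<\infty$. If $\mathbb E\xi^2=\infty$, then $\sqrt T(\theta_K-x_K)$ is not tight, whatever the batch sizes.*

*(b) For every $\beta\in(0,1)$ there is an episodic environment with bounded $G$ and $B=1$ that has the following properties. Assumptions 1–4 hold, except that $|\theta-\theta'|$ is replaced by $|\theta-\theta'|^\beta$ in Assumption 1(2). Moreover $x_T=\theta^*$, and $\sqrt T(\theta_T-\theta^*)\to+\infty$ in probability.*

### 3.5 Applying the Theory to IV-Q-learning

In the IV-Q-learning algorithm of LLWZ, $W_t=(S_t,A_t,R_t,Z_t,S_{t+1})$ collects the state, action, observed reward, instrument and next state under a fixed behavior policy. With features $\phi$ and discount factor $\gamma$, define
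$$
\mathsf e(W_t,q)=R_t+\gamma\max_a\phi(S_{t+1},a)^\intercal q-\phi(S_t,A_t)^\intercal q.
$$
The algorithm is (1) for $\theta=(\theta_{\mathsf Q},\theta_{\mathsf I})\in\Theta_{\mathsf Q}\times\Theta_{\mathsf I}$, with $M_k=0$ and
$$
G(W_t,\theta)=\Big(\mathsf e(W_t,\theta_{\mathsf Q})\,\theta_{\mathsf I}Z_t,\;\;c_{\mathsf I}\big(\phi(S_t,A_t)-\theta_{\mathsf I}Z_t\big)Z_t^\intercal\Big).
$$
Here $c_{\mathsf I}>0$ is the ratio of the two learning rates. LLWZ move a cross term into the residual, whereas we keep it in $G$. Put $\mathsf H(q)=\mathbb E_\nu[\mathsf e(W_t,q)Z_t]$.

**Corollary 1.** *Suppose that:*

1. *$W_t$ satisfies Assumption 1 or 1′ with a fixed kernel, and $\big(|R_t|+|\phi(S_t,A_t)|+\sup_a|\phi(S_{t+1},a)|+|Z_t|\big)|Z_t|\le Lf(W_t)$.*
2. *$\mathbb E_\nu[ZZ^\intercal]$ is positive definite, and $\theta_{\mathsf I}^*=\mathbb E_\nu[\phi Z^\intercal]\,\mathbb E_\nu[ZZ^\intercal]^{-1}$ is interior to $\Theta_{\mathsf I}$.*
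3. *$\theta_{\mathsf I}^*\mathsf H$ has an interior root $\theta^*_{\mathsf Q}$, near which $\mathsf H$ is twice continuously differentiable, and $(q-\theta_{\mathsf Q}^*)^\intercal\theta_{\mathsf I}^*\mathsf H(q)\le-\psi_{\mathsf Q}|q-\theta^*_{\mathsf Q}|^2$ on $\Theta_{\mathsf Q}$ for some $\psi_{\mathsf Q}>0$.*
4. *$\lambda\alpha_0>\frac12$ if $\delta=1$.*

*Then the conclusion of Theorem 1 holds for IV-Q-learning. If $\delta>\frac12$, so do the conclusions of Theorem 2.*

## 4 Conclusion

With a Lipschitz kernel, feedback from the iterate to the data leaves the classical mixing condition for the CLT unchanged. In the absence of a residual, large minibatches affect first-order inference only through the deterministic error $x_K-\theta^*$.

Our results use a compact parameter set and a unique stable root, and they give no rate of convergence. For the IV actor-critic algorithm, the representation in LLWZ has a nonzero residual, and we have not verified (2) beyond their range of $B$.

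---

# Appendices

We translate coordinates so that $\theta^*=0$. We write $\Lambda=\Lambda^*$, $F=fV$ and $g_\theta=G(\cdot,\theta)-\bar G(\theta)$, so that $|g_\theta|\le Cf$. Since $f$ is a nondecreasing function of $V$,
$$
f(w)V(w')\le F(w)+F(w').\tag{A.1}
$$
Assumption 1′ implies Assumption 1(1), because $\|\sigma\|_{U^{1/4}}\le\|\sigma\|_1^{3/4}\|\sigma\|_U^{1/4}$. It also implies Assumption 1(3), because $F^2=U$. We may therefore use these two conditions in both cases.

## A Technical Lemmas

For $1\ge a_0\ge\dots\ge a_{N-1}\ge0$, let $S_\theta(a)=\sum_{t<N}a_tg_\theta(W'_t)$, where $W'$ is the stationary chain with kernel $\mathsf P_\theta$.

**Lemma 1.** *(a) $\bar G$ is Lipschitz and $\Sigma$ is continuous on $\Theta$.*

*(b) $N^{-1}\mathbb E[S_\theta(a)S_\theta(a)^\intercal]\to\Sigma(\theta)$, uniformly in $\theta$, as $N\to\infty$ and $a_{N-1}\to1$.*

*(c) The variables $|S_\theta(a)|^2/N$ are uniformly integrable over all $\theta$, $N$ and $a$.*

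*Proof.* For $|g|\le f$, put $\hat g=\sum_n(\mathsf P^n_{\theta'}g-\nu_{\theta'}g)$. Then $|\hat g|\le LV$, and $\hat g-\mathsf P_{\theta'}\hat g=g-\nu_{\theta'}g$ wherever $\mathsf P_{\theta'}V<\infty$. Either Lipschitz condition gives
$$
\int\|\mathsf P_\theta(w,\cdot)-\mathsf P_{\theta'}(w,\cdot)\|_V\,\nu_\theta(dw)\le C|\theta-\theta'|.
$$
In particular $\nu_\theta\mathsf P_{\theta'}V<\infty$, and integration yields $\nu_\theta g-\nu_{\theta'}g=\nu_\theta(\mathsf P_\theta-\mathsf P_{\theta'})\hat g$. Hence $\|\nu_\theta-\nu_{\theta'}\|_f\le C|\theta-\theta'|$. Together with Assumption 2, this shows that $\bar G$ is Lipschitz.

Now suppress $\theta$ and consider the measure
$$
\pi_m(dw,dw')=\nu(dw)\,|\mathsf P^m(w,\cdot)-\nu|(dw').
$$
Both of its marginals are at most $2\nu$. Its mass is at most $C/(m+1)$, because $\|\mathsf P^m(w,\cdot)-\nu\|_1$ is nonincreasing in $m$ and has sum at most $LV(w)$. Uniform integrability gives
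$$
\epsilon_m:=\sup_\theta\int\big(F(w)+F(w')\big)\,d\pi_m\to0.
$$
We have $\mathsf P^{m+n}g(w)=\int(\mathsf P^m(w,\cdot)-\nu)(dw')\,\mathsf P^ng(w')$ and $\sum_n|\mathsf P^ng|\le CV$. So (A.1) gives
$$
\sum_{n\ge m}\nu\big(f\,|\mathsf P^ng|\big)\le C\epsilon_m,\qquad
\sum_{n\ge0}\nu\big(|\mathsf P^mg|\,|\mathsf P^{m+n}g|\big)\le C\nu\big(V|\mathsf P^mg|\big)\le C\epsilon_m.
$$

The first bound shows that the series defining $\Sigma(\theta)$ converges absolutely and uniformly. This proves (b), since the lag-$l$ covariance enters with a coefficient in $[0,1]$ that tends to one. Each term of the series is continuous in $\theta$. Indeed, the law of $(W_0',W_l')$ is Lipschitz in total variation by the bounds above, while the integrand is continuous in $\theta$ and dominated by the uniformly integrable function $C(F(w)+F(w'))$. This completes (a).

For (c), let $u=\sum_{i<m}\mathsf P^ig$ and $\Delta_{t+1}=u(W'_{t+1})-\mathsf Pu(W'_t)$. Then
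$$
S_\theta(a)=\sum_ta_t\Delta_{t+1}+\sum_ta_t\big(u(W'_t)-u(W'_{t+1})\big)+\sum_ta_t\mathsf P^mg(W_t').
$$
The second sum has $L^2$ norm at most $Cm$, by summation by parts. The third has $L^2$ norm at most $C\sqrt{N\epsilon_m}$, by the second bound above.

For fixed $m$, the variables $|\Delta_t|^2$ are uniformly integrable over $\theta$, by conditional Jensen and $|g|^2\le CF$. Truncating and recentering splits $\Delta_t$ into a bounded martingale difference and one with arbitrarily small $L^2$ norm. By Azuma's inequality, the weighted sum of the bounded parts is $O(\sqrt N)$ in $L^4$.

Thus, for every $\epsilon>0$ and all $N\ge N_\epsilon$, the variable $S_\theta(a)/\sqrt N$ is within $\epsilon$ in $L^2$ of a variable with $L^4$ norm at most $C_\epsilon$. For $N<N_\epsilon$ we have $|S_\theta(a)|^2/N\le C\sum_{t<N_\epsilon}F(W'_t)$. This proves (c). ∎

The next lemma compares the actual data with stationary data. Define
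$$
\ell(\theta,\theta',w)=\|\mathsf P_\theta(w,\cdot)-\mathsf P_{\theta'}(w,\cdot)\|_V+|G(w,\theta)-G(w,\theta')|.
$$

**Lemma 2.** *Fix a period $s$. Let $\theta=\vartheta_s$ and $X=\sum_{t<N}a_tg_\theta(W_{s+t})$. Almost surely,*
$$
\mathsf d_1\big(\operatorname{Law}(X\mid\mathcal F_s),\operatorname{Law}(S_\theta(a))\big)\le CV(W_s)+C\sum_{t<N}\mathbb E\big[\ell(\vartheta_{s+t},\theta,W_{s+t})\mid\mathcal F_s\big].
$$

*Proof.* We use the maximal coupling theorem (Griffeath, 1975; Goldstein, 1979). It states that two chains on a Polish space with the same kernel can be coupled so that, for every $n$, the probability that they differ at time $n$ is half the $\|\cdot\|_1$ distance between their laws at time $n$.

Apply it to $\mathsf P_\theta$-chains $W''$ and $W'$ started from $w$ and $\nu_\theta$. The law of $W'_n$ on $\{W'_n=W''_n\}$ is dominated by the minimum of the two marginals and has the same mass, so it equals that minimum. Consequently,
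$$
\sum_n\mathbb E|g_\theta(W''_n)-g_\theta(W'_n)|\le C\sum_n\|\mathsf P^n_\theta(w,\cdot)-\nu_\theta\|_f\le CV(w).
$$

Let $\varphi$ be bounded and 1-Lipschitz. For $0\le t\le N$ define
$$
H_t(y,w)=\mathbb E\Big[\varphi\Big(y+\sum_{i=t}^{N-1}a_ig_\theta(W''_{i-t})\Big)\,\Big|\,W''_0=w\Big].
$$
The coupling gives $|H_t(y,w)-\nu_\theta H_t(y,\cdot)|\le CV(w)$.

Let $X^{(t)}$ be the sum of the first $t$ terms of $X$. By the Markov property,
$$
\begin{aligned}
&\mathbb E\big[H_{t+1}(X^{(t+1)},W_{s+t+1})\mid\mathcal F_{s+t}\big]-H_t(X^{(t)},W_{s+t})\\
&\qquad=\int(\mathsf P_{\vartheta_{s+t}}-\mathsf P_\theta)(W_{s+t},dw)\,H_{t+1}(X^{(t+1)},w).
\end{aligned}
$$
The signed measure annihilates constants, so the right side is at most $C\ell(\vartheta_{s+t},\theta,W_{s+t})$ in absolute value. Sum over $t$, and use $H_N(X,\cdot)=\varphi(X)$ and $\nu_\theta H_0(0,\cdot)=\mathbb E\varphi(S_\theta(a))$. Kantorovich–Rubinstein duality, for which countably many $\varphi$ suffice, completes the proof. ∎

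The last lemma provides a Lipschitz Lyapunov function that has the local decay rate on all of $\Theta$. Let $R=2\operatorname{diam}\Theta$.

**Lemma 3.** *For every $\mu\in(0,\lambda)$ there are an inner-product norm $|\cdot|_*$ and constants $r,\bar h,b,b'>0$ and $p\ge2$ with the following properties. The ball $\{|c|\le r\}$ lies in $\Theta$, and $\bar G$ is continuously differentiable on it. With*
$$
\Phi(e)=\min(|e|_*,b)+b'\min(|e|,R)^p,
$$
*we have, for all $0\le h\le\bar h$ and $|c|\le r$:*

*(a) $|(I+h\Lambda)y|_*\le e^{-\mu h}|y|_*$ for all $y$.*

*(b) $\Phi\big(e+h[\bar G(c+e)-\bar G(c)]\big)\le e^{-\mu h}\Phi(e)$ whenever $c+e\in\Theta$.*

*(c) $|y-c|_*\ge b$ whenever $y$ is within distance $r$ of the complement of $\Theta$.*

*Moreover,*
$$
|x_k|\le C|x_0|e^{-\mu\tau_k}.\tag{A.2}
$$

*Proof.* Take $\mu<\mu'<\mu''<\lambda$. Lyapunov's equation gives an inner product with $\langle y,\Lambda y\rangle_*\le-\mu''|y|_*^2$, and (a) follows for small $h$. Assumption 3 also gives $y^\intercal\Lambda y\le-\psi|y|^2$.

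Choose $r_1$ so that $\Theta$ contains the ball of radius $3r_1$ about $0$, and on this ball $\nabla\bar G$ is continuous and satisfies
$$
\langle y,\nabla\bar G\,y\rangle_*\le-\mu'|y|_*^2,\qquad y^\intercal\nabla\bar G\,y\le-\tfrac\psi2|y|^2.
$$
Choose $b$ so that $|e|_*<b$ implies $|e|<r_1$. Then (c) holds for every $r\le r_1$.

For small $r$ we have $e^\intercal[\bar G(c+e)-\bar G(c)]\le-\frac\psi2|e|^2$ whenever $c+e\in\Theta$. If $|e|\le r_1$, this follows from the choice of $r_1$. If $|e|>r_1$, it follows because the left side is at most $-\psi|e|^2+Cr$.

Let $e'$ be the argument of $\Phi$ on the left of (b). Since $\bar G$ is Lipschitz, $|e'|\le e^{-\psi h/4}|e|$ for small $h$. Taking $p>4(\mu+1)/\psi$ gives $|e'|^p\le(1-(\mu+1)h)|e|^p$ for small $h$.

If $|e|_*<b$, then also $|e'|_*\le(1-\mu h)|e|_*$ for small $h$. If $|e|_*\ge b$, the first term of $\Phi(e')$ is at most $(1-\mu h)b+\mu hb$. In this case $|e|$ is bounded below, so $\mu b\le b'|e|^p$ once $b'$ is large. In both cases $\Phi(e')\le(1-\mu h)\Phi(e)$, which proves (b).

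Finally, (c) and $|\Pi_\Theta y|\le|y|$ give $\Phi(\Pi_\Theta y)\le\Phi(y)$. Hence $\Phi(x_{k+1})\le e^{-\mu\alpha_k}\Phi(x_k)$ once $\alpha_k\le\bar h$. For the finitely many earlier steps, $|x_{k+1}|\le(1+C\alpha_k)|x_k|$. Since $\Phi$ is comparable to $|\cdot|$ on $\Theta$, (A.2) follows. ∎

## B Proof of Theorem 1

Increasing $\mu$ preserves (2), so we may assume $\kappa<\mu<\lambda$. Apply Lemma 3 with this $\mu$. The function $\Phi$ is bounded and Lipschitz.

### B.1 Construction of the Blocks

Fix $A\ge1$ and put $n(k)=\lceil A(\alpha_kB)^{-1/2}\rceil$. Then $n(k)\le1+A\sqrt{k/\alpha_0}$. Let $k_*$ be a large integer that depends on $A$ but not on $T$. Starting from $K$, repeatedly replace $k$ by $k-n(k)$ until the result is below $2k_*$. For large $T$ this produces
$$
k_0<k_1<\dots<k_J=K,\qquad k_*\le k_0<2k_*.
$$

Block $j$ consists of the updates $k_j\le k<k_{j+1}$ and the periods $I_j=\{t:k_jB\le t<k_{j+1}B\}$. Define
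$$
N_j=|I_j|,\qquad\eta_j=\frac{\alpha_{k_j}}B,\qquad h_j=\tau_{k_{j+1}}-\tau_{k_j},\qquad\chi_j=\mathbb I\{k_{j+1}-k_j\ge2\},\qquad y_j=\theta_{k_j}.
$$

In this appendix, $C$ does not depend on $T$, $j$ or $A$. In estimates for block $j$, $o(1)$ denotes a quantity bounded by a function of $k_j$ that tends to zero. That function may depend on $A$ but not on $T$.

Since $n(k)/k\to0$ uniformly in $B$, the weights $a_t=\alpha_{\lfloor t/B\rfloor}/\alpha_{k_j}$, $t\in I_j$, equal $1+o(1)$. Also $N_j\ge A\eta_j^{-1/2}$. For $k_*$ large we therefore have $h_j\le\min(1,\bar h)$ and
$$
h_j=(1+o(1))\eta_jN_j=o(1),\qquad\sqrt{\eta_j}\le\frac{2h_j}A,\qquad\chi_jh_j\le3A\sqrt{\eta_j}.\tag{B.1}
$$

Let $X_j=\sum_{t\in I_j}a_tg_{y_j}(W_t)$. Optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22). Using one independent uniform variable per block, construct $Y_j$ so that, given $\mathcal F_{k_jB}$, it has the law of $S_{y_j}(a)$ and is $\mathsf d_1$-optimally coupled with $X_j$.

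Let $\mathcal G_j$ be generated by $\mathcal F_{k_jB}$ and the uniform variables of the earlier blocks. Then $Y_j$ is $\mathcal G_{j+1}$-measurable, and its conditional law given $\mathcal G_j$ is still that of $S_{y_j}(a)$. In particular, the $Y_j$ are martingale differences, and $\mathbb E[|Y_j|^2\mid\mathcal G_j]\le CN_j$.

Write (1) as $\theta_{k+1}=\Pi_\Theta(\theta_k+v_k)$. Sums over $k$ without limits run over block $j$. Put
$$
m_j=\sum_k\mathbb E|M_k|=o(h_j),\qquad\ell_j=\frac1{N_j}\sum_{t\in I_j}\mathbb E\,\ell(\vartheta_t,y_j,W_t).
$$
Lemma 2 gives
$$
\tilde y_j:=y_j+\sum_kv_k=y_j+h_j\bar G(y_j)+\eta_jY_j+\zeta_j,\qquad
\mathbb E|\zeta_j|\le C(\eta_j+h_j\ell_j)+m_j.\tag{B.2}
$$
We also have $\sum_k|v_k|\le D_j:=D_j'+D_j''$, where
$$
D_j'=L\eta_j\sum_{t\in I_j}f(W_t),\qquad D_j''=\sum_k|M_k|.
$$
The projection is nonexpansive, so $D_j$ bounds the length of the path of the iterates in block $j$. By Jensen's inequality and $f^2\le F$, the variables $(D_j'/h_j)^2$ are uniformly integrable.

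### B.2 Analysis of $\ell_j$

Let $d_j=\max_{t\in I_j}\mathbb E|\vartheta_t-y_j|$, so that $d_j\le\mathbb ED_j=O(h_j)$.

**Lemma 4.** *If $\chi_j=0$, then $\ell_j=0$. In general $\ell_j=O(h_j)$, and $d_j=o(h_j)$ implies $\ell_j=o(h_j)$.*

*Proof.* The first claim holds because $\vartheta_t$ is constant within a minibatch.

*Under Assumption 1.* We have
$$
\ell(\vartheta_t,y_j,W_t)\le2L\min(|\vartheta_t-y_j|,D_j')V(W_t)+2LD_j''V(W_t).
$$
The last term has mean $o(h_j)$ by Assumption 4. By (A.1), the first term divided by $h_j$ is at most $CN_j^{-1}\sum_{s\in I_j}(F(W_s)+F(W_t))$, which is uniformly integrable. This gives $\ell_j=O(h_j)$. If $d_j=o(h_j)$, the same ratio tends to zero in probability, uniformly in $t$, because $V(W_t)$ is tight. It then tends to zero in mean.

*Under Assumption 1′.* By (B.1), it suffices to prove $\ell_j\le Cd_j+o(\sqrt{\eta_j})$. Since $\mathsf P_\theta V\le(\mathsf P_\theta U)^{1/4}\le CV$,
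$$
\ell(\theta,\theta',\cdot)\le C\min\big(|\theta-\theta'|U,\,U^{1/4}\big)\le C|\theta-\theta'|^{3/5}U^{7/10}.\tag{B.3}
$$

Choose $n\ge1$ with $L\rho^n\le\frac12$ and let $U_\theta=\sum_{i<n}\mathsf P_\theta^iU$. Then $U\le U_\theta\le CU$ and $\mathsf P_\theta U_\theta\le U_\theta-U/2+C$. By the Lipschitz condition, there are $c>0$ and $\rho_1\in(0,1)$ such that
$$
\mathsf P_{\theta'}U_\theta\le\rho_1U_\theta+C\quad\text{whenever }|\theta'-\theta|\le c.\tag{B.4}
$$

Let $m=\lceil\ln\eta_j/\ln\rho_1\rceil$. For $t\in I_j$, put $t'=\max(k_jB,t-m)$ and $\omega_t=\max_{t'\le i\le t}|\vartheta_i-\vartheta_{t'}|$. The triangle inequality for $\ell$ and (B.3) give
$$
\ell(\vartheta_t,y_j,W_t)\le C|\vartheta_{t'}-y_j|\,U(W_t)\,\mathbb I\{\omega_t\le c\}+C\omega_t^{3/5}U(W_t)^{7/10}.
$$
The first term vanishes if $t'=k_jB$. Otherwise, iterating (B.4) with $\theta=\vartheta_{t'}$ yields
$$
\mathbb E\big[U(W_t)\,\mathbb I\{\omega_t\le c\}\mid\mathcal F_{t'}\big]\le C\rho_1^mU(W_{t'})+C.
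$$
So the first term has mean at most $C(\eta_j+d_j)$.

By Hölder's inequality, the second term has mean at most $C(\mathbb E\omega_t^2)^{3/10}\le C(\alpha_{k_j}(1+m/B))^{3/5}$. It vanishes unless $(t-m,t]$ contains a multiple of $B$, which happens for a fraction at most $\min(1,m/B)$ of the periods in $I_j$. The average of its means over $I_j$ is therefore at most $C(m\eta_j)^{3/5}=o(\sqrt{\eta_j})$. ∎

### B.3 Analysis of the Projection

Let $p_k=\theta_k+v_k-\theta_{k+1}$. Let $\mathcal P_j$ be the event that $p_k\ne0$ for some $k$ in block $j$, and put
$$
q_j=\chi_j\,\mathbb I_{\mathcal P_j}\,D_j\min(D_j,R).
$$
Distinguishing whether or not $D''_j\le D'_j$ gives
$$
\mathbb Eq_j\le4\chi_j\mathbb E\big[D_j'^2\,\mathbb I_{\mathcal P_j}\big]+2Rm_j.\tag{B.5}
$$
We claim that, pathwise and for all $|c|\le r$,
$$
|y_{j+1}-c|^2\le|\tilde y_j-c|^2+2q_j,\qquad\Phi(y_{j+1}-c)\le\Phi(\tilde y_j-c)+Cq_j.\tag{B.6}
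$$

By convexity, $p_k^\intercal(\theta_{k+1}-c)\ge0$ and $|p_k|\le|v_k|$. Since $\tilde y_j=y_{j+1}+\sum_kp_k$,
$$
|\tilde y_j-c|^2\ge|y_{j+1}-c|^2+2\sum_kp_k^\intercal(y_{j+1}-\theta_{k+1})\ge|y_{j+1}-c|^2-2q_j.
$$
This proves the first inequality. It also handles the second term of $\Phi$, which is a nondecreasing Lipschitz function of $|e|^2$.

For the first term of $\Phi$, we need only consider $\mathcal P_j$. Let $k$ be the first index in the block with $p_k\ne0$. Then $\theta_k+v_k\notin\Theta$, and $\tilde y_j$ is within $\chi_jD_j$ of this point. If $\chi_jD_j\le r$, Lemma 3(c) shows that the first term of $\Phi(\tilde y_j-c)$ takes its maximal value $b$. If $\chi_jD_j>r$, then $b\le Cq_j$. This proves (B.6).

### B.4 Consistency and the Error per Block

By (B.1), (B.2), (B.5) and Lemma 4, $\mathbb E|\zeta_j|+\mathbb Eq_j=o(h_j)$. Taking $c=0$ in (B.6) gives $|y_{j+1}|^2\le\min(|\tilde y_j|,R)^2+2q_j$. The function $\min(|\cdot|,R)^2$ is Lipschitz, so
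$$
\mathbb E|y_{j+1}|^2\le\mathbb E|y_j+h_j\bar G(y_j)+\eta_jY_j|^2+o(h_j)\le(1-2\psi h_j)\mathbb E|y_j|^2+o(h_j).
$$
Because $\tau_k\to\infty$, iteration gives
$$
\mathbb E|y_j|^2=o(1),\qquad\mathbb P(\mathcal P_j)\le\mathbb P(|y_j|+D_j>r)=o(1).\tag{B.7}
$$

We next show that $d_j=o(h_j)$. Outside $\mathcal P_j$, the difference $\vartheta_t-y_j$ is a partial sum of the $v_k$. Apply the argument for (B.2) to this partial sum, setting the remaining weights to zero. The expected norm of the partial sum is at most
$$
h_j\mathbb E|\bar G(y_j)|+C\eta_j\sqrt{N_j}+C(\eta_j+h_j\ell_j)+m_j=o(h_j).
$$
The contribution of $\mathcal P_j$ is at most $\mathbb E[D_j\mathbb I_{\mathcal P_j}]$, which is $o(h_j)$ by uniform integrability. Thus $d_j=o(h_j)$, and Lemma 4 gives $\ell_j=\chi_j\,o(h_j)$.

Similarly, (B.5) and (B.7) give $\mathbb Eq_j\le\chi_j\,o(h_j^2)+Cm_j$. By (B.1), we conclude that
$$
\mathbb E|\zeta_j|+\mathbb Eq_j+\eta_j\le\Big(\frac CA+o(1)\Big)h_j\sqrt{\eta_j}+Cm_j.\tag{B.8}
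$$

### B.5 Analysis of the Martingale Term

Define $z_0=0$ and $z_{j+1}=(I+h_j\Lambda)z_j+\eta_jY_j$. Fix $\mu_0\in(\kappa,\mu)$. For large $k$ we have $\frac12\ln(\alpha_k/\alpha_{k+1})\le\mu_0\alpha_k$. Therefore, for $i<j$,
$$
\varrho_{ij}:=e^{-\mu(\tau_{k_j}-\tau_{k_{i+1}})}\sqrt{\eta_i/\eta_j}\le Ce^{-(\mu-\mu_0)(\tau_{k_j}-\tau_{k_i})},\qquad\sum_{i<j}h_i\varrho_{ij}\le C.\tag{B.9}
$$
The blocks with $k_j$ below any fixed bound have vanishing total weight $\sum h_j\varrho_{jJ}$. Hence $\sum_{j<J}h_j\varrho_{jJ}\,o(1)\to0$ as $T\to\infty$.

By Lemma 3(a) and the orthogonality of martingale differences,
$$
\mathbb E|z_j|^2\le C\eta_j\sum_{i<j}h_i\varrho_{ij}^2\le C\eta_j.\tag{B.10}
$$
Now write
$$
\frac{z_J}{\sqrt{\eta_J}}=\sum_{j<J}\sqrt{\eta_jN_j}\;Q_j\frac{Y_j}{\sqrt{N_j}},\qquad
Q_j=\sqrt{\frac{\eta_j}{\eta_J}}\prod_{j<i<J}(I+h_i\Lambda),\qquad\|Q_j\|\le C\varrho_{jJ}.
$$

A martingale array is asymptotically normal if it satisfies the Lindeberg condition and its conditional covariance converges in probability to a constant (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). The Lindeberg condition follows from Lemma 1(c), because $\sum_jh_j\varrho_{jJ}^2\le C$ and $\max_jh_j\varrho_{jJ}^2\to0$.

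By Lemma 1(a), Lemma 1(b) and (B.7), the conditional covariance differs from $\sum_jh_jQ_j\Sigma(0)Q_j^\intercal$ by a term that tends to zero in $L^1$. On any bounded range of $u=\tau_K-\tau_{k_j}$, the mesh $h_j$ tends to zero and $Q_j-e^{u(\Lambda+\kappa I)}\to0$ uniformly. The remaining terms are controlled by (B.9). These Riemann sums therefore converge to $\Gamma^*/\alpha_0$.

Thus $z_J/\sqrt{\eta_J}\rightsquigarrow\mathcal N(0,\Gamma^*/\alpha_0)$ for each fixed $A$. By (B.10), the convergence holds in $\mathsf d_1$.

### B.6 Analysis of the Remainder

Let $c_j=x_{k_j}+z_j$ and $e_j=y_j-c_j$. By (A.2), for $k\ge k_*$ the noiseless recursion is not projected and $|x_k|\le r/2$. Since $\bar G$ is Lipschitz and $\bar G(x_k)\to0$,
$$
x_{k_{j+1}}=x_{k_j}+h_j\bar G(x_{k_j})+\chi_j\,o(h_j^2).
$$
Together with (B.2), this gives
$$
\begin{aligned}
\tilde y_j-c_{j+1}={}&e_j+h_j\big[\bar G(c_j+e_j)-\bar G(c_j)\big]\\
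&+h_j\big[\bar G(c_j)-\bar G(x_{k_j})-\Lambda z_j\big]+\zeta_j+\chi_j\,o(h_j^2)
\end{aligned}
$$
on the event $\mathcal E_j=\{|z_j|\le r/2,\ |z_{j+1}|\le r/2\}$.

On $\mathcal E_j$, the second bracket is bounded by $|z_j|\sup\{\|\nabla\bar G(c)-\Lambda\|:|c|\le|x_{k_j}|+|z_j|\}$. Its expected norm on $\mathcal E_j$ is therefore $o(\sqrt{\eta_j})$, by (B.10), Cauchy–Schwarz and the continuity of $\nabla\bar G$. Also, $\mathbb P(\mathcal E_j^c)\le C\eta_j$ by (B.10).

On $\mathcal E_j$ we apply (B.6) with $c=c_{j+1}$, then the Lipschitz property of $\Phi$, and then Lemma 3(b) with $c=c_j$. On $\mathcal E_j^c$ we use the boundedness of $\Phi$. With (B.8), we obtain
$$
\mathbb E\Phi(e_{j+1})\le e^{-\mu h_j}\mathbb E\Phi(e_j)+\Big(\frac CA+o(1)\Big)h_j\sqrt{\eta_j}+Cm_j.\tag{B.11}
$$

It remains to bound $e_0=\theta_{k_0}-x_{k_0}$. Lemmas 1 and 2, applied to a single minibatch, give
$$
\mathbb E|\theta_{k+1}-x_{k+1}|\le(1+C\alpha_k)\mathbb E|\theta_k-x_k|+C\alpha_kB^{-1/2}+\mathbb E|M_k|.
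$$
Since $k_0<2k_*$, we get $\mathbb E\Phi(e_0)\le C_A\big(B^{-1/2}+\sum_{k<k_0}\mathbb E|M_k|\big)$, with $C_A$ independent of $T$. Now $e^{-\mu\tau_K}=o(\sqrt{\alpha_K})$ because $\mu>\kappa$. Combined with (2), this shows that $e^{-\mu(\tau_K-\tau_{k_0})}\mathbb E\Phi(e_0)=o(\sqrt{\eta_J})$.

Iterating (B.11) and using (B.9) and (2) gives
$$
\limsup_{T\to\infty}\eta_J^{-1/2}\,\mathbb E\Phi(e_J)\le C/A.
$$
If $|e_J|\le R$, then $|e_J|\le C\Phi(e_J)$. Otherwise $|z_J|>\operatorname{diam}\Theta$, and $|e_J|\le C|z_J|^2$. By (B.10), the same limiting bound therefore holds for $\eta_J^{-1/2}\mathbb E|e_J|$.

Finally, $\theta_K-x_K=z_J+e_J$ and $\eta_J=\alpha_0/(BK^\delta)$. Hence
$$
\limsup_{T\to\infty}\mathsf d_1\Big(\operatorname{Law}\big((BK^\delta)^{1/2}(\theta_K-x_K)\big),\mathcal N(0,\Gamma^*)\Big)\le C/A.
$$
The left side does not depend on $A$. Letting $A\to\infty$ proves the theorem. ∎

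## C Proof of Theorem 2

By Theorem 1, the CLT centered at $\theta^*=0$ holds if and only if $(BK^\delta)^{1/2}x_K\to0$. Let
$$
\sigma_K=(1+\tau_K)^{m_*-1}e^{-\lambda\tau_K},\qquad Q_{k,K}=\prod_{i=k}^{K-1}(I+\alpha_i\Lambda).
$$
The Jordan form gives $\|e^{u\Lambda}\|\asymp(1+u)^{m_*-1}e^{-\lambda u}$ for $u\ge0$. Moreover, $(I+\alpha_i\Lambda)e^{-\alpha_i\Lambda}=I+O(\alpha_i^2)$, all these matrices commute, and $\sum_i\alpha_i^2<\infty$. Hence $\|Q_{k,K}\|\le C\sigma_Ke^{\lambda\tau_k}$. If all the factors are invertible, then also $\|Q_{0,K}\|\ge c\sigma_K$ for some $c>0$.

Suppose that the noiseless recursion is not projected from step $k$ onward. The quadratic bound on $\bar G$ and (A.2) with $\mu=2\lambda/3$ give
$$
|x_K-Q_{k,K}x_k|\le L\sum_{i=k}^{K-1}\alpha_i\|Q_{i+1,K}\|\,|x_i|^2\le C|x_0|^2\sigma_K\sum_i\alpha_ie^{-\lambda\tau_i/3}\le C|x_0|^2\sigma_K.
$$
By (A.2), this applies to every $x_0$ with a fixed large $k$. So $|x_K|\le C\sigma_K$.

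For small $|x_0|$, it applies with $k=0$. Let $x_0$ range over $\epsilon$ times the $d$ coordinate vectors, with $\epsilon$ small. Under the invertibility condition, for each $K$ at least one of these points has $|x_K|\ge c'\epsilon\sigma_K$, where $c'>0$ is fixed. If $BK^\delta\sigma_K^2\not\to0$, the CLT therefore fails for at least one of these $d$ points.

It remains to check that $BK^\delta\sigma_K^2\to0$ is equivalent to (3).

If $\delta=1$, then $\tau_K=\alpha_0\ln K+O(1)$, and the condition reads $T(\ln K)^{2m_*-2}K^{-2\lambda\alpha_0}\to0$. Both this condition and (3) force $\ln K\asymp\ln T$. They are then equivalent because $B\sim T/K$.

If $\delta<1$, then $\tau_K=\alpha_0K^{1-\delta}/(1-\delta)+O(1)$ and $BK^\delta\asymp T/\tau_K$. With $\Psi(u)=u-(2m_*-3)\ln u$, the condition reads $\Psi(2\lambda\tau_K)-\ln T\to\infty$. Let $u_T=\ln T+(2m_*-3)\ln\ln T$. Then $\Psi(u_T)=\ln T+o(1)$, and $\Psi'(u)\to1$ as $u\to\infty$. So the condition is equivalent to $2\lambda\tau_K-u_T\to\infty$, which is (3). ∎

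## D Proof of Theorem 3

**Lemma 5.** *Consider an episodic environment with $\mathbb E\xi^2<\infty$. Let $f=1$, and let $V(w)$ be the number of periods left in the episode, including the current one. Then Assumptions 1(1) and 1(3) hold, and*
$$
\|\mathsf P_\theta(w,\cdot)-\mathsf P_{\theta'}(w,\cdot)\|_V\le V(w)\|\mathsf P_\theta(w,\cdot)-\mathsf P_{\theta'}(w,\cdot)\|_1.
$$

*Proof.* The inequality holds because $V$ decreases within an episode and transitions between episodes do not depend on $\theta$. Decomposing according to the start of the current episode shows that $\mathbb P(V(W_t)=n)$ and $\nu_\theta(V=n)$ are at most $\mathbb P(\xi\ge n)$. Since $\sum_nn\,\mathbb P(\xi\ge n)<\infty$, Assumption 1(3) holds.

Let $u_n$ be the probability that an episode starts at time $n$. For an aperiodic renewal sequence with finite variance, $\sum_n|u_n-1/\mathbb E\xi|<\infty$ (see Pitman, 1974). By the same decomposition, the law at time $n$ of the $\mathsf P_\theta$-chain started with a fresh episode is within
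$$
\sum_{i\le n}|u_{n-i}-1/\mathbb E\xi|\,\mathbb P(\xi>i)+\sum_{i>n}\mathbb P(\xi>i)
$$
of $\nu_\theta$ in $\|\cdot\|_1$. This bound is summable in $n$ and free of $\theta$. From $w$, a fresh episode starts after $V(w)$ periods. The sum in Assumption 1(1) is therefore at most $2V(w)+C$. ∎

In both parts of the theorem, $G(w,\theta)=g(w)-\theta$ with $|g|\le1$ and $\nu_\theta(g)=0$. Hence $\bar G(\theta)=-\theta$, $\theta^*=0$, and Assumptions 2–4 hold. The projection is never active, $x_K=0$ for $K\ge1$, and
$$
\theta_K=\frac1{(K-1)B}\sum_{t=B}^{KB-1}g(W_t)\qquad(K\ge2).\tag{D.1}
$$

### D.1 Part (a)

The first claim follows from Lemma 5. Suppose $\mathbb E\xi^2=\infty$. Given the episode lengths, the sum in (D.1) is a weighted sum of independent fair signs. For large $T$, its conditional variance $v_T$ is at least the sum of the squared lengths of the episodes contained in $[T/4,T/2]$. The law of large numbers, applied to truncated squared lengths, gives $v_T/T\to\infty$ in probability.

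By the Paley–Zygmund inequality, the absolute value of the sum is at least $\sqrt{v_T}/2$ with conditional probability at least $3/16$. Hence $\sqrt T\theta_K$ is not tight. ∎

### D.2 Part (b)

Since $\beta<1$, we can choose $p>2$ with $\varsigma:=\beta(p-1)/(1+\beta)<\frac12$.

With probability $\frac12$, an episode has length one and $g=0$. Otherwise it draws a fair sign $s$ and, independently, an integer $n\ge1$ with probability proportional to $n^{-p-1}$. It then consists of four stages of $n$ periods each, so $\mathbb E\xi^2<\infty$. The state contains two registers, $\mathsf r_1$ and $\mathsf r_3$, which are empty when the episode starts.

- In stages 1, 2 and 3, $g=s$.
- At each transition out of a period of stage $i\in\{1,3\}$, with probability $1/n$ the kernel $\mathsf P_\theta$ overwrites $\mathsf r_i$ with an independent $\mathcal N(\theta,n^{-2/\beta})$ draw.
- In stage 4, $g=s\operatorname{sign}(\mathsf r_3-\mathsf r_1)$ if both registers are filled, and $g=0$ otherwise.

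For frozen $\theta$, the sign $s$ is independent of $n$ and the registers, so $\nu_\theta(g)=0$. Moreover,
$$
\|\mathsf P_\theta(w,\cdot)-\mathsf P_{\theta'}(w,\cdot)\|_1\le n^{-1}\min\big(2,n^{1/\beta}|\theta-\theta'|\big)\le2|\theta-\theta'|^\beta.
$$
Lemma 5 now gives the stated assumptions.

Along the algorithm, in stages 1–3 we have $s\theta_{t+1}-s\theta_t=\alpha_t(1-s\theta_t)\ge0$, and this path does not depend on the registers. Condition on the history before the episode, on $n$ and $s$, and on the last overwriting times $t<t'$ of the two registers. The sum of $g$ over stage 4 then has mean
$$
n\Big[2\mathsf N\big(n^{1/\beta}s(\theta_{t'}-\theta_t)/\sqrt2\big)-1\Big]\ge0,\tag{D.2}
$$
where $\mathsf N$ is the standard normal distribution function. Stages 1–3 contribute $3ns$, which has mean zero given the earlier history. Thus every episode sum has a nonnegative mean given that history.

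Now consider an episode that starts at $t_0\in[T/2,T)$, and let $n_T=T^{\beta/(1+\beta)}$. With conditional probability at least $cn_T^{-p}$, we have $n\in[n_T,2n_T]$, $s\theta_{t_0}\le0$, and both registers are filled. On this event, for large $T$, we have $\alpha_t\in[1/(2T),2/T]$ and $s\theta_t\le\frac12$ throughout stages 1–3. So $s\theta_t$ increases during stage 2 by at least $n/(4T)\ge n^{-1/\beta}/4$, and (D.2) is at least $cn_T$. The conditional mean of the episode sum is therefore at least $cn_T^{1-p}=cT^{-\varsigma}$.

With probability tending to one, at least $cT$ episodes start in $[T/2,T)$. The centered episode sums are martingale differences with variance at most $\mathbb E\xi^2$, and at most $T$ episodes start before $T$. The part of the last episode that lies beyond time $T$ is bounded by $V(W_T)=O_{\mathbb P}(1)$. Therefore
$$
\sum_{t<T}g(W_t)\ge cT^{1-\varsigma}-O_{\mathbb P}(\sqrt T).
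$$
Since $\varsigma<\frac12$, (D.1) gives $\sqrt T\theta_T\to+\infty$ in probability. ∎

## E Proof of Corollary 1

Assumption 2 follows from condition 1 and the compactness of $\Theta$. Assumption 4 holds because $M_k=0$. Write $u=\theta_{\mathsf Q}-\theta^*_{\mathsf Q}$ and $v=\theta_{\mathsf I}-\theta^*_{\mathsf I}$, and use the Frobenius inner product for $v$. Then
$$
\bar G_{\mathsf Q}=\theta_{\mathsf I}^*\mathsf H(\theta_{\mathsf Q})+v\,\mathsf H(\theta_{\mathsf Q}),\qquad\bar G_{\mathsf I}=-c_{\mathsf I}\,v\,\mathbb E_\nu[ZZ^\intercal].
$$
Since $\mathsf H$ is bounded, there are $c,C>0$ such that, for a large enough constant $\omega$,
$$
u^\intercal\bar G_{\mathsf Q}+\omega^2\langle v,\bar G_{\mathsf I}\rangle\le-\psi_{\mathsf Q}|u|^2+C|u||v|-c\,\omega^2|v|^2\le-\tfrac12\min(\psi_{\mathsf Q},c)\big(|u|^2+\omega^2|v|^2\big).
$$
Assumption 3 thus holds in the coordinates $(\theta_{\mathsf Q},\omega\theta_{\mathsf I})$. This rescaling commutes with projection onto a product set and leaves the Jordan form of $\Lambda^*$ unchanged. The quadratic bound in Theorem 2 holds because $\bar G$ is bounded and twice continuously differentiable near the root. Apply Theorems 1 and 2 in the new coordinates and transform back. ∎

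## References

Benveniste, A., Métivier, M., and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Borkar, V., Chen, S., Devraj, A., Kontoyiannis, I., and Meyn, S. (2025). The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. *Ann. Appl. Probab.*, 35. arXiv:2110.14427.

Cai, Z.-J., Qin, Y.-J., and Zhang, Z.-S. (2026). Berry–Esseen bounds for stochastic approximation with Markovian noise. arXiv:2610.35538.

Chen, X. (1999). Limit theorems for functionals of ergodic Markov chains with general state space. *Mem. Amer. Math. Soc.*, 139.

Cogburn, R. (1972). The central limit theorem for Markov processes. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, 2.

Doukhan, P., Massart, P., and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 30.

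Fort, G. (2015). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM Probab. Stat.*, 19. arXiv:1309.3116.

Goldstein, S. (1979). Maximal coupling. *Z. Wahrsch. Verw. Gebiete*, 46.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.*, 10.

Griffeath, D. (1975). A maximal coupling for Markov chains. *Z. Wahrsch. Verw. Gebiete*, 31.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Kushner, H. J. and Yin, G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.

Lauand, C. K. and Meyn, S. (2024). Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834.

L'Ecuyer, P. and Yin, G. (1998). Budget-dependent convergence rate of stochastic approximation. *SIAM J. Optim.*, 8.

Li, J., Luo, Y., Wang, Z., and Zhang, X. (2021). Asymptotic theory for IV-based reinforcement learning with potential endogeneity. arXiv:2103.04021, revised version.

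Liu, R., Chen, X., and Shang, Z. (2023). Statistical inference with stochastic gradient methods under $\phi$-mixing data. arXiv:2302.12717, revised 2026.

Pasupathy, R., Glynn, P., Ghosh, S., and Hashemi, F. S. (2018). On sampling rates in simulation-based recursions. *SIAM J. Optim.*, 28.

Pitman, J. W. (1974). Uniform rates of convergence for Markov chain transition probabilities. *Z. Wahrsch. Verw. Gebiete*, 29.

Suvorikova, A., Dvinskikh, D., Dorn, Y., and Gasnikov, A. (2026). When momentum helps Polyak–Ruppert averaging. arXiv:2610.27990.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Zhang, Y. and Xie, Q. (2026). Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.
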